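# Approximating Fair k-Set Selection within the Square of the Hereditary Integrality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair $k$-set selection, we choose $k$ members of a weighted set system so as to minimize the largest total weight of chosen sets that share an element. Li, Xu and Zhang round the natural linear program within $O(\log n/\log\log n)$, and within $O(\log\Delta)$ when the incidence graph has maximum degree $\Delta$.

We give a randomized polynomial-time algorithm with ratio
$$O\big(\min\{\gamma^2,\ \log\Delta/\log\log\Delta\}\big).$$
Here $\gamma$ is the hereditary integrality gap of the set system: the largest gap of a unit-weight instance obtained by deleting sets and elements. The algorithm does not need to know $\gamma$. If the weights are at most $1$ and the LP value is $T^*\ge1$, the same algorithm returns a solution of value $T^*+O(\gamma^5\sqrt{T^*}\log^4(2T^*))$.

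Using the recent hardness of 4-to-1 games with perfect completeness, we show that the bound $O(\gamma^2)$ is optimal up to a constant factor unless $\mathsf{NP}=\mathsf{RP}$.

## 1 Introduction

An instance of fair $k$-set selection (FKSS) is a bipartite graph $G=(L\cup R,E)$ with weights on $R$ and a demand $k$. The vertices of $L$ are elements, or agents, and those of $R$ are sets. We must select $k$ vertices of $R$. The *disagreement* of an agent is the weight of its selected neighbors, and the largest disagreement is to be minimized.

Li, Xu and Zhang [15] obtain ratios $O(\log n/\log\log n)$ and $O(\log\Delta)$ by rounding a linear program, and they ask whether these can be improved. As a function of $n$ alone, the first ratio cannot be improved unless $\mathsf{NP}\subseteq\bigcap_{\delta>0}\mathsf{DTIME}(2^{n^\delta})$ [4]. However, $n$ and $\Delta$ can be poor measures of difficulty. In the facility location application of [15], suppose each agent objects to the sites in some disk. Then $\Delta$ is unbounded, but the integrality gap is bounded (Section 5.4).

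We ask whether a single algorithm can exploit *any* structure that keeps the integrality gap small. A *subinstance* of $G$ is an induced subgraph with unit weights and an arbitrary demand. The *hereditary gap* $\gamma=\gamma(G)$ is the largest ratio $\mathrm{OPT}/T^*$ over all subinstances, where $T^*$ is the LP value. A bound on $\gamma$ says only that good solutions exist. It gives no procedure for finding them, and it makes no reference to the weights.

### 1.1 Our Contributions

All upper bounds below are attained by one randomized polynomial-time algorithm, with probability at least $1-e^{-n}$.

**Main Result 1 (Theorems 3.1 and 5.1).** *On every weighted instance, the algorithm has ratio $O(\min\{\gamma^2,\log\Delta/\log\log\Delta\})$ against the LP. More generally, if every subinstance satisfies $\mathrm{OPT}\le aT^*+h$, where $1\le a\le h$, then the ratio is $O(ah)$.*

Thus the guarantee is never worse than those of [15], and it is constant on every class of bounded hereditary gap. The new part is the bound $O(ah)$ and its special case $O(\gamma^2)$. We know of no earlier algorithm for FKSS whose ratio is bounded by a function of $\gamma$ alone. The bound in terms of $\Delta$ uses standard techniques, and we claim no novelty for it.

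**Main Result 2 (Theorem 5.2).** *If all weights are at most $1$ and $T^*\ge1$, the algorithm returns a solution of value $T^*+O(\gamma^5\sqrt{T^*}\log^4(2T^*))$.*

So for bounded $\gamma$, the ratio tends to $1$ as the optimum grows relative to the largest weight.

**Main Result 3 (Theorem 6.1).** *Unless $\mathsf{NP}=\mathsf{RP}$, the ratio $O(ah)$ is optimal up to an absolute constant for all fixed $1\le a\le h$, even with unit weights. The same holds for $O(\gamma^2)$.*

On graphs of hereditary gap at most $\gamma$, the LP estimates the unit-weight optimum within $\gamma$. Finding a solution therefore costs a factor $\Theta(\gamma^2)$, the square of what suffices for estimating its value. This lower bound relies on a theorem from the recent preprints [11, 18], which the upper bounds do not use.

### 1.2 Other Related Works

**Worst-case bounds.** Bhattacharya, Chalermsook, Mehlhorn and Neumann [4] study unit-weight FKSS under the name minimum congestion set packing. Doerr [9] gives a deterministic $O(\log n/\log\log n)$-approximation for the more general min-max selecting items problem. Harris and Srinivasan [13] obtain bounds of the form $\log\Delta/\log\log\Delta$ for column-sparse programs. Sampling followed by deletion is a standard method for packing problems [3].

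**Structured instances.** For geometric set systems, better ratios come from bounds on union or shallow cell complexity [6, 10, 21]. Algorithms that compete with hereditary discrepancy [2, 7] are the closest in spirit to ours, but they lose logarithmic factors. On the covering side, Pálvölgyi [19] derives linear-size $\varepsilon$-nets from a coloring hypothesis on a hereditary family.

**Sources of our tools.** The central lemma is a container argument [1, 20]. Its choice of fingerprints adapts the hard-core viewpoint of Campos and Samotij [5]. Section 5 uses digit-by-digit rounding [16], deletion of overloaded sets as in quasi-uniform sampling [6, 21], and grouping by weight [14]. The reduction follows the long-code method used for coloring problems [8, 12].

### 1.3 Roadmap

Section 2 fixes notation. Section 3 presents the algorithm and the bound in terms of $\Delta$. Section 4 proves the hereditary bound for unit weights. Section 5 treats general weights and large optima, and describes the classes with bounded gap. Section 6 proves the lower bound.

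## 2 Preliminaries

Let $n=|L\cup R|$ and $m=|R|$, and let $N(u)$ be the neighborhood of $u$. We let $\Delta$ be any upper bound, at least $16$, on the degrees in $R$. Degrees in $L$ are unrestricted. *With high probability* means with probability at least $1-e^{-n}$.

For $x\in[0,1]^R$, write
$$|x|=\sum_vx_v,\qquad \mathsf{dis}_u(x)=\sum_{v\in N(u)}w_vx_v,\qquad \mathsf{dis}(x)=\max_{u\in L}\mathsf{dis}_u(x).$$
We identify sets with their indicator vectors. Sets of weight zero and sets with no elements can be selected for free, so we assume that the input has none.

Let $T^*$ be the least $T$ for which some $x\in[0,1]^R$ satisfies
$$|x|\ge k,\qquad \mathsf{dis}(x)\le T,\qquad x_v=0\ \text{ whenever } w_v>T. \tag{LP}$$
This is the relaxation of [15], without rounding $T$ to an integer or a power of two. We have $T^*\le\mathrm{OPT}$. The value $T^*$ and a corresponding solution $x^*$ are found by solving one linear program for each distinct weight. With unit weights, $T^*\ge1$.

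**Definition 2.1.** For $1\le a\le h$, the graph $G$ is *$(a,h)$-roundable* if $\mathrm{OPT}\le aT^*+h$ in every subinstance.

Every graph is $(\gamma,\gamma)$-roundable, and $\gamma\ge1$. An $(a,h)$-roundable graph has $\gamma\le a+h$. Bounds on $\gamma$ and roundability pass to induced subgraphs.

We write $Y\sim y$ if $Y$ contains each $v\in R$ independently with probability $y_v$. For $F\subseteq R$, put $y^F=\prod_{v\in F}y_v$.

**Definition 2.2.** For $t\in\mathbb R_{\ge0}^L$, let $\mathrm{del}_t(Y)$ be the least number of vertices whose removal from $Y$ leaves disagreement at most $t_u$ at every $u$. A vector $y$ is *$(t,\varepsilon)$-repairable* if $\mathbb E\,\mathrm{del}_t(Y)\le\varepsilon|y|$ for $Y\sim y$. A number $t$ stands for the constant vector.

**Observation 2.3.** *If $y=\sum_iy^{(i)}\in[0,1]^R$ and each $y^{(i)}$ is $(t^{(i)},\varepsilon)$-repairable, then $y$ is $(\sum_it^{(i)},\varepsilon)$-repairable.*

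*Proof.* Independently assign each $v\in Y$ to part $i$ with probability $y^{(i)}_v/y_v$. Part $i$ is then a sample from $y^{(i)}$. Repair each part separately. ∎

We also need a standard tail bound.

**Lemma 2.4.** *Suppose $0\le f(Y\cup\{v\})-f(Y)\le1$ for all $Y$ and $v$. For $Y\sim y$ and $z\ge0$,*
$$\Pr[f(Y)\le\mathbb Ef(Y)-z]\le e^{-z^2/(2|y|)}.$$

*Proof.* Reveal the coordinates one at a time. The martingale increment at $v$ is $c_v(\mathbf 1[v\in Y]-y_v)$, where $c_v\in[0,1]$ is determined by the past. For $\sigma\ge0$, its conditional exponential moment at $-\sigma$ is at most
$$\exp\big(y_v(e^{-\sigma c_v}-1+\sigma c_v)\big)\le e^{y_v\sigma^2/2}.$$
Multiply these bounds and apply Markov's inequality with $\sigma=z/|y|$. ∎

## 3 General Graphs

This section presents the algorithm and reduces its analysis to repairability. As a first application, we prove the following.

**Theorem 3.1.** *Algorithm 1 runs in polynomial time. On every weighted instance, with high probability, it returns $k$ sets with maximum disagreement $O(\log\Delta/\log\log\Delta)\cdot T^*$.*

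**Algorithmic Intuition.** We sample slightly more than $k$ sets and solve the LP again on the sample. If a few deletions can repair the sample, the second LP can keep nearly all of it. Most coordinates of its solution are then close to $1$, and we select those.

**Algorithm 1 (Sample and Re-solve).**

1. Compute $T^*$ and $x^*$. Let $S$ be any $k$ sets.
2. For each $\varepsilon\in\{1,1/2,\dots,1/m\}$, let $A=\{v:(1+\varepsilon)x_v^*\ge1\}$. Let $y$ equal $(1+\varepsilon)x^*$ outside $A$ and $0$ on $A$. Perform the following trial $mn$ times.
   - Draw $Y\sim y$ and put $X=A\cup Y$.
   - For each integer $0\le d\le|X|-k$, minimize $\mathsf{dis}(z)$ over $z\in[0,1]^X$ with $|z|=|X|-d$. Take the $k$ largest coordinates of $z$, and replace $S$ by this selection if it is better.
3. Return $S$.

The running time is polynomial, and the algorithm is unaffected by rescaling the weights. By the definition of $A$ and $y$,
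$$\mathsf{dis}_u(A)+\mathsf{dis}_u(y)\le(1+\varepsilon)T^*\qquad\text{for all }u\in L. \tag{1}$$

**Lemma 3.2.** *Suppose that, for one of the values $\varepsilon$ in Algorithm 1, the vector $y$ is $(t,\varepsilon^2/4)$-repairable. Then, with high probability,*
$$\mathsf{dis}(S)\le(1+\varepsilon)\max_u\big(\mathsf{dis}_u(A)+t_u\big).$$

*Proof.* In one trial, put $d=\mathrm{del}_t(Y)$ and $\xi=|X|-d(1+\varepsilon)/\varepsilon$. Since $(1+\varepsilon)^2\le4$,
$$\mathbb E\xi\ \ge\ |A|+(1+\varepsilon)\Big(1-\frac{\varepsilon(1+\varepsilon)}4\Big)\sum_{v\notin A}x_v^*\ \ge\ |x^*|\ \ge\ k .$$
As $\xi\le m$, the event $\xi>k-1$ has probability at least $1/m$.

On this event, $d\le|X|-k$, so the algorithm tries this value of $d$. The union of $A$ and the repaired sample is feasible for the second LP. Hence $\mathsf{dis}(z)\le\max_u(\mathsf{dis}_u(A)+t_u)$.

Since $\sum_{v\in X}(1-z_v)=d$, at most $d(1+\varepsilon)/\varepsilon$ coordinates of $z$ are below $1/(1+\varepsilon)$. So at least $k$ coordinates are at least $1/(1+\varepsilon)$, and the selection has disagreement at most $(1+\varepsilon)\mathsf{dis}(z)$. All $mn$ trials miss this event with probability at most $e^{-n}$. ∎

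*Proof of Theorem 3.1.* Take $\varepsilon=1$ and rescale so that $T^*=1$. The weights on the support of $y$ are at most $1$, and $\mathsf{dis}(y)\le2$.

Delete $v\in Y$ if some neighbor $u$ of $v$ has $\mathsf{dis}_u(Y\setminus\{v\})\ge t$. By the Chernoff bound, this has probability at most $\Delta(2e/t)^t$ conditional on $v\in Y$. That is at most $1/4$ for some $t=O(\log\Delta/\log\log\Delta)$. After the deletions, every disagreement is at most $t+1$. Now apply Lemma 3.2 and (1). ∎

## 4 Graphs with Bounded Hereditary Gap

Throughout this section, all weights are $1$.

**Theorem 4.1.** *If $G$ is $(a,h)$-roundable and has unit weights, then with high probability Algorithm 1 returns a solution of value $O\big(a(T^*+h\sqrt{T^*})\big)$.*

**Main Obstacles and Our Ideas.** Call an element *light* if it has few neighbors in the sample $Y$, and *heavy* otherwise. Applying the hereditary hypothesis to $Y$ and its light elements splits most of $Y$ into parts that serve those elements well. This says nothing directly about the heavy elements, which are the ones we need to repair. Each element is unlikely to be heavy, but there are too many for a union bound.

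We suppose that repair is impossible, and weight small subsets of neighborhoods by how often they take part in an obstruction. Every part has tiny total weight, since only heavy elements contribute to it. A container argument describes each such part by a small fingerprint. We can then take a union bound over fingerprints, whose total probability is controlled by $|y|$ alone.

### 4.1 The Repair Lemma

We isolate the property that the argument uses.

**Definition 4.2.** Let $2\le r\le s$ be integers and let $0<\delta\le1$. The graph $G$ is *$(r,s,\delta)$-thinnable* if every $Y\subseteq R$ has a subset $Z$ with $|Z|\ge\delta|Y|$ such that, for every $u\in L$,
$$|N(u)\cap Y|\le s\quad\Longrightarrow\quad|N(u)\cap Z|<r .$$

**Lemma 4.3 (Repair Lemma).** *Let $G$ be $(r,s,\delta)$-thinnable and let $0<\varepsilon\le1$. Put $q=\lceil\delta^{-1}\ln(16/\varepsilon)\rceil$ and $g=2qr$. Suppose $T>0$ satisfies*
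$$\eta:=\frac{T^{s-r+1}}{(s-r+1)!}\le\Big(\frac{\varepsilon}{16q}\Big)^{6r}. \tag{2}$$
*Then every $y\in[0,1]^R$ with $\mathsf{dis}(y)\le T$ is $(g,\varepsilon)$-repairable.*

Suppose that $y$ is a counterexample. Remove the vertices with $y_v=0$ and put $K=|y|$. Taking disjoint copies of $(G,y)$ preserves thinnability, and it multiplies both $K$ and $\mathbb E\,\mathrm{del}_g(Y)$ by the number of copies. We may therefore assume that
$$e^{-\varepsilon^2K/64}<1/4. \tag{3}$$

A *block* is a $g$-subset of some neighborhood $N(u)$, $u\in L$. For each $Y\subseteq R$, fix a maximal family $M(Y)$ of disjoint blocks contained in $Y$. Deleting their union repairs $Y$. Thus, for $Y\sim y$,
$$\varepsilon K<g\,\mathbb E|M(Y)|\le K. \tag{4}$$

For an $r$-set $J\subseteq R$, let $\nu(J)$ be the probability that $J$ lies inside a block of $M(Y)$. We write $\nu(\mathcal C)=\sum_{J\in\mathcal C}\nu(J)$. By (4),
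$$\sum_J\nu(J)=\binom gr\mathbb E|M(Y)|\le\frac{(2eq)^rK}{g}.$$
Define
$$\Phi(Z)=\sum_{J\subseteq Z,\ |J|=r}\frac{\nu(J)}{y^J},\qquad \theta=\frac{4\eta(2eq)^rK}{g},\qquad \mathcal D=\{Z\subseteq R:\Phi(Z)\le\theta\}.$$
The function $\Phi$ is monotone, so $\mathcal D$ is closed under taking subsets.

**Claim 4.4.** *With probability at least $1/4$, the sample $Y$ contains disjoint sets $Z_1,\dots,Z_q\in\mathcal D$ that cover all but at most $\varepsilon K/8$ of its vertices.*

*Proof.* For each $J$ with $\nu(J)>0$, fix an element $u_J$ with $J\subseteq N(u_J)$. Let $\Psi(Y)$ be the part of the sum $\Phi(Y)$ that comes from sets $J$ with $|N(u_J)\cap Y|>s$.

Given $J\subseteq Y$, this condition requires $s-r+1$ further neighbors of $u_J$ to be sampled. That has probability at most $\eta$. Hence $\mathbb E\Psi(Y)\le\eta\sum_J\nu(J)\le\theta/4$. By Markov's inequality, the bounds $\Psi(Y)\le\theta$ and $|Y|\le2K$ hold together with probability at least $1/4$.

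Fix such a $Y$. Obtain $Z_i$ by applying Definition 4.2 to $Y\setminus(Z_1\cup\dots\cup Z_{i-1})$. At most $(1-\delta)^q\cdot2K\le\varepsilon K/8$ vertices remain uncovered. If $J\subseteq Z_i$ and $\nu(J)>0$, then $u_J$ has at least $r$ neighbors in $Z_i$, so it has more than $s$ neighbors in $Y$. Therefore $\Phi(Z_i)\le\Psi(Y)\le\theta$. ∎

Next we construct the containers. Put $\lambda=(\varepsilon^2/(256q))^2$ and let $W\sim\lambda y$. For $F\subseteq R$, define
$$p(F)=\Pr[F\cup W\in\mathcal D],\qquad \mathcal C_F=\{J\subseteq R:\ |J|=r,\ p(F\cup J)\ge e^{-r}p(F)\}.$$
A *fingerprint* is a set $F\in\mathcal D$ with $|F|\le2\lambda K$.

**Claim 4.5.** *Every $Z\in\mathcal D$ contains a fingerprint $F$ such that all $r$-subsets of $Z$ belong to $\mathcal C_F$. Moreover, every fingerprint satisfies $\nu(\mathcal C_F)\le(e/\lambda)^r\theta$.*

*Proof.* For $F\in\mathcal D$, we have $p(F)\ge\Pr[W=\emptyset]\ge e^{-2\lambda K}$. Choose $F\subseteq Z$ to minimize $e^{|F|}p(F)$. Comparing with $\emptyset$ gives $|F|\le2\lambda K$. Comparing with $F\cup J$, for an $r$-set $J\subseteq Z$, gives $J\in\mathcal C_F$.

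Now let $F$ be any fingerprint. Conditioning on $J\subseteq W$ gives
$$\Pr[J\subseteq W,\ F\cup W\in\mathcal D]=\lambda^ry^Jp(F\cup J).$$
Multiply by $\nu(J)/y^J$ and sum over $J$:
$$\lambda^r\sum_J\nu(J)\,p(F\cup J)=\mathbb E\big[\Phi(W)\,\mathbf 1[F\cup W\in\mathcal D]\big]\le\theta\,p(F).$$
The inequality holds because $\Phi(W)\le\Phi(F\cup W)$. The left side is at least $\lambda^re^{-r}p(F)\,\nu(\mathcal C_F)$, and $p(F)>0$. ∎

Fix a tuple $\mathbf F=(F_1,\dots,F_q)$ of pairwise disjoint fingerprints. Let $f_{\mathbf F}(Y)$ be the least number of deletions after which $Y$ splits into $q$ parts, with all $r$-subsets of the $i$-th part in $\mathcal C_{F_i}$. Adding a vertex to $Y$ increases $f_{\mathbf F}$ by $0$ or $1$.

**Claim 4.6.** $\Pr[f_{\mathbf F}(Y)\le\varepsilon K/8]\le e^{-\varepsilon^2K/32}$.

*Proof.* Consider a block of $M(Y)$ that contains no member of $\bigcup_i\mathcal C_{F_i}$. Each part meets it in at most $r-1$ vertices, so at least $g/2$ of its vertices must be deleted. The expected number of other blocks in $M(Y)$ is at most $\sum_i\nu(\mathcal C_{F_i})$.

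By Claim 4.5, the inequality $2e^2<16$, and (2),
$$\frac g2\sum_i\nu(\mathcal C_{F_i})\le2q\eta\Big(\frac{2e^2q}{\lambda}\Big)^rK\le2q\eta\Big(\frac{16q}{\varepsilon}\Big)^{5r}K\le\frac{\varepsilon K}8 .$$
Together with (4), this gives $\mathbb Ef_{\mathbf F}(Y)\ge3\varepsilon K/8$. Apply Lemma 2.4 with $z=\varepsilon K/4$. ∎

*Proof of Lemma 4.3.* By Claims 4.4 and 4.5, with probability at least $1/4$ there is a tuple $\mathbf F$ of disjoint fingerprints with $\bigcup_iF_i\subseteq Y$ and $f_{\mathbf F}(Y)\le\varepsilon K/8$.

Fix $\mathbf F$. Conditional on $\bigcup_iF_i\subseteq Y$, the sample is distributed as $Y\cup\bigcup_iF_i$. Since $f_{\mathbf F}$ is monotone, Claim 4.6 still holds under this conditioning. A union bound gives
$$\frac14\le e^{-\varepsilon^2K/32}\Big(\sum_{|F|\le2\lambda K}y^F\Big)^q .$$
Using $\lambda(1+2\ln(1/\lambda))\le4\sqrt\lambda$, we have
$$\sum_{|F|\le2\lambda K}y^F\le\lambda^{-2\lambda K}\prod_v(1+\lambda y_v)\le e^{4\sqrt\lambda K}=e^{\varepsilon^2K/(64q)} .$$
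Thus $1/4\le e^{-\varepsilon^2K/64}$, contradicting (3). ∎

### 4.2 From Integrality Gaps to Repairability

**Lemma 4.7.** *Let $G$ be $(a,h)$-roundable. Let $T\ge1$, $0<\varepsilon\le1$ and $\ell=\ln(16/\varepsilon)$. With unit weights, every $y\in[0,1]^R$ with $\mathsf{dis}(y)\le T$ is $(t,\varepsilon)$-repairable for some $t=O\big(a(T+h\sqrt T)\ell^2\big)$.*

*Proof.* Set
$$r=\lfloor2h\rfloor+2\le4h,\qquad s=\lceil240(T+h\sqrt T)\ell\rceil,\qquad\delta=\frac h{as}.$$

We first check that $G$ is $(r,s,\delta)$-thinnable. Given $Y$, keep only the elements with at most $s$ neighbors in $Y$. The constant vector $\delta$ on $Y$ has disagreement at most $h/a$, and $h/a\ge1$. By roundability, some $\lfloor\delta|Y|\rfloor$ vertices of $Y$ have disagreement at most $2h$ on these elements. Adding one more vertex if needed gives at least $\delta|Y|$ vertices, with disagreement below $r$.

We next check (2). Put $\alpha=\ln(s/(2eT))\ge1$. Since $s-r+1\ge s/2$ and $j!\ge(j/e)^j$, we have $\eta\le e^{-\alpha s/2}$. Also,
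$$q\le 2as\ell/h\le2s\ell,\qquad \ln s=\alpha+\ln(2eT)\le\alpha+2\sqrt T.$$
Therefore
$$6r\ln\frac{16q}\varepsilon\le24h\,(2\ell+\alpha+2\sqrt T)\le120\,h\alpha\ell\sqrt T\le\frac{\alpha s}2 .$$
Lemma 4.3 now applies, with $g=2qr\le16as\ell$. ∎

**Wrapping Up.**

*Proof of Theorem 4.1.* Consider the iteration $\varepsilon=1$ of Algorithm 1. Apply Lemma 4.7 with $T=2T^*$ and deletion fraction $1/4$. Then apply Lemma 3.2 and (1). ∎

## 5 Extensions

We now allow arbitrary weights. The parameters $\gamma$, $a$ and $h$ still refer to unit-weight subinstances.

**Theorem 5.1.** *On every weighted instance whose graph is $(a,h)$-roundable, Algorithm 1 returns, with high probability, a solution of value $O(ah)\cdot T^*$. In particular, it is an $O(\gamma^2)$-approximation.*

**Theorem 5.2.** *If all weights are at most $1$ and $T^*\ge1$, then with high probability Algorithm 1 returns a solution of value*
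$$T^*+O\big(\gamma^5\sqrt{T^*}\log^4(2T^*)\big).$$

Every instance can be brought to the form in Theorem 5.2 by removing the sets heavier than $T^*$ and rescaling.

Applying Lemma 4.7 to each weight class separately would lose a factor equal to the number of classes. To avoid this, we show that sets of small weight can be rounded almost without loss. The procedures in this section are used only in the analysis.

### 5.1 Random Halving

**Lemma 5.3.** *The family $\{N(u):u\in L\}$ has VC-dimension less than $4\gamma^2$.*

*Proof.* Suppose that $j^2$ vertices of $R$ are shattered. Keep these vertices and the elements with exactly $j$ neighbors among them, and set the demand to $j$. This is the gap instance of [4, 9, 15], with $T^*=1$ and $\mathrm{OPT}=j$. Hence $j\le\gamma$, and the dimension is below $(\lfloor\gamma\rfloor+1)^2$. ∎

In the next two lemmas, $s\ge2$ is an integer and $Y\subseteq R$ is a fixed set with $|N(u)\cap Y|\le s$ for all $u\in L$. Also, $0<\varepsilon\le1$ and $\ell=\ln(16/\varepsilon)$.

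**Lemma 5.4.** *There are an integer $b=O(\gamma^2\ell^2)$ with $b\ge\max\{4\gamma^2,\ell\}$, a set $Y_0\subseteq Y$ with $|Y_0|\le\varepsilon|Y|$, and a graph $H$ on $Y\setminus Y_0$ such that:*

1. *every closed neighborhood in $H$ has at most $s^{2b}$ vertices;*
2. *no $N(u)$ contains an independent set of $H$ of size $b$.*

*Proof.* Use unit weights and put $p=1/s$. Apply Lemma 4.7 with $a=h=\gamma$ and $T=1$. It lets us choose $b$ as stated so that $p\mathbf 1_Y$ is $(b/2,\varepsilon/8)$-repairable. Put $D=s^{b-1}$.

Choose a maximal family $\mathcal B$ of $b$-subsets of $Y$ subject to three conditions:

- each member lies in some $N(u)$;
- two members share at most one vertex;
- each vertex lies in at most $D$ members.

Let $Y_0$ consist of the vertices in exactly $D$ members. Join two vertices of $Y\setminus Y_0$ if they lie in a common member. Closed neighborhoods have at most $bD\le s^{2b}$ vertices. An independent set as in item 2 could be added to $\mathcal B$, so none exists.

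It remains to bound $|Y_0|$. Draw $X\sim p\mathbf 1_Y$, and let $c_v$ count the members of $\mathcal B$ that contain $v$ and lie inside $X$. Then
$$\mu:=\mathbb E\sum_vc_v\ge|Y_0|Dp^b=p|Y_0|.$$
Two members through $v$ share only $v$, so $\mathbb Ec_v^2\le(1+Dp^{b-1})\,\mathbb Ec_v=2\,\mathbb Ec_v$.

Let $Q\subseteq X$ be a smallest set whose removal leaves disagreement at most $b/2$. It contains at least half of each member of $\mathcal B$ that lies inside $X$. By Cauchy–Schwarz,
$$\frac\mu2\le\mathbb E\sum_{v\in Q}c_v\le\sqrt{\mathbb E|Q|\cdot2\mu}.$$
Hence $p|Y_0|\le\mu\le8\,\mathbb E|Q|\le\varepsilon p|Y|$. ∎

**Lemma 5.5.** *Suppose the weights on $Y$ are at most $\omega$, and let $X$ be a uniformly random subset of $Y$. One can choose $X'\subseteq X$, as a function of $X$, so that $\mathbb E|X\setminus X'|\le\varepsilon|Y|$ and, for every outcome and every $u$,*
$$\mathsf{dis}_u(X')\le\tfrac12\mathsf{dis}_u(Y)+O\big(\omega\gamma^3\ell^3\sqrt{s\ln s}\big).$$

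*Proof.* Take $b$, $Y_0$ and $H$ from Lemma 5.4. Write $H[v]$ for the closed neighborhood of $v$, and put $\beta=s^{2b}$.

For each $u$, fix a maximal independent set $v_1,\dots,v_j$ of $H$ inside $N(u)\cap(Y\setminus Y_0)$. Then $j<b$, and $N(u)\cap(Y\setminus Y_0)$ is partitioned into the *pieces*
$$P_i=(N(u)\cap H[v_i])\setminus(H[v_1]\cup\dots\cup H[v_{i-1}]).$$

We count the distinct pieces over all $u$. A piece is determined by three things:

- its center $v_i$, for which there are at most $|Y|$ choices;
- the trace $N(u)\cap H[v_i]$, for which Lemma 5.3 and the Sauer–Shelah lemma allow at most $(\beta+1)^b$ choices;
- the earlier centers within distance two of $v_i$, for which there are at most $(\beta^2+1)^b$ choices.

So there are at most $|Y|\beta^{5b}=|Y|s^{10b^2}$ pieces, each of size at most $s$.

Put $\Lambda=6b^2\ln s+\ell$. Call a piece $P$ *overloaded* if the weight of $P\cap X$ exceeds half the weight of $P$ by more than $\omega\sqrt{\Lambda|P|}$. By Hoeffding's inequality, this has probability at most $e^{-2\Lambda}$.

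Obtain $X'$ from $X$ by deleting $Y_0$ and all overloaded pieces. The expected number of deletions is at most
$$\tfrac12|Y_0|+|Y|s^{10b^2+1}e^{-2\Lambda}\le\varepsilon|Y|.$$
Summing over the pieces of $u$ gives
$$\mathsf{dis}_u(X')-\tfrac12\mathsf{dis}_u(Y)\le\omega\sum_i\sqrt{\Lambda|P_i|}\le\omega\sqrt{\Lambda bs}=O\big(\omega b^{3/2}\sqrt{s\ln s}\big).\qquad∎$$

### 5.2 Sets of Small Weight

For $i\ge0$, *class $i$* consists of the sets with weight in $(2^{-i-1},2^{-i}]$.

**Lemma 5.6.** *There is an absolute constant $C$ with the following property. Let $T\ge1$, $0<\varepsilon\le1$ and $\ell=\ln(16/\varepsilon)$. Suppose that $y\in[0,1]^R$ is supported on sets of weight at most $1$, that $\mathsf{dis}(y)\le T$, and that*
$$B:=C\gamma^3\ell^3\sqrt{T\ln(2T)}\le T .$$
*Then $y$ is $(t,\varepsilon)$-repairable for $t_u=\mathsf{dis}_u(y)+B$.*

*Proof.* For fixed $t$, the expected value of $\mathrm{del}_t$ is a polynomial in the sampling probabilities. By approximating $y$ from below, we may assume that its coordinates are multiples of $2^{-j_0}$ for some $j_0$.

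We generate the sample in rounds $j=j_0,\dots,1$. In round $j$, each coordinate that is an odd multiple of $2^{-j}$ moves up or down by $2^{-j}$, independently and with equal probability. The coordinates evolve independently and keep their expectations. Hence the final vector is the indicator of a sample from $y$.

Along the way we *mark* some vertices for deletion. Marked vertices continue to move. Let $z$ be the current vector with the marked coordinates replaced by zero. We maintain the invariant $\mathsf{dis}_u(z)\le\mathsf{dis}_u(y)+B\le2T$ for all $u$.

Let $Y_{ij}$ be the unmarked vertices of class $i$ that move in round $j$. Before the round, each has $w_vz_v>2^{-i-j-1}$. So every element has at most $s=\lceil2^{i+j+2}T\rceil$ neighbors in $Y_{ij}$.

The vertices that move up form a uniformly random subset $X\subseteq Y_{ij}$. Apply Lemma 5.5 with $\omega=2^{-i}$ and deletion fraction $\varepsilon4^{-j}$, and mark $X\setminus X'$. The resulting increase in $\mathsf{dis}_u(z)$ is at most
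$$2^{-j}\big(2\,\mathsf{dis}_u(X')-\mathsf{dis}_u(Y_{ij})\big)\le O\Big(\gamma^3\ell^3\sqrt{T\ln(2T)}\cdot j^3\sqrt{i+j}\;2^{-(i+j)/2}\Big).$$
These bounds are summable over all $i\ge0$ and $j\ge1$. For large enough $C$ their sum is at most $B$, so the invariant holds by induction on the rounds.

Finally, $2^{-j}\sum_i|Y_{ij}|$ is at most the sum of the current coordinates, whose expectation is $|y|$. Round $j$ therefore marks at most $\varepsilon2^{-j}|y|$ vertices in expectation. Summing over $j$ completes the proof. ∎

### 5.3 Wrapping Up

*Proof of Theorem 5.1.* Rescale so that $T^*=1$, and consider the iteration $\varepsilon=1$. Then $\mathsf{dis}(y)\le2$, and all weights on the support of $y$ are at most $1$.

Choose $I=O(\log(2\gamma))$ so that the condition $B\le T$ of Lemma 5.6 holds for $T=2^{I+1}$ and deletion fraction $1/4$. Since $\gamma\le2h$, we have $I=O(h)$.

First restrict $y$ to the weights at most $2^{-I}$. Multiply these weights by $2^I$, apply Lemma 5.6, and scale back. This part of $y$ is $(4,1/4)$-repairable.

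Next restrict $y$ to a class $i<I$. With unit weights, its disagreement is at most $2^{i+2}$. Apply Lemma 4.7 and multiply the resulting bound by $2^{-i}$. With the actual weights, this part is $(t_i,1/4)$-repairable for some $t_i=O(a+ah2^{-i/2})$.

By Observation 2.3, $y$ is $(t,1/4)$-repairable with
$$t=4+\sum_{i<I}t_i=O(aI+ah)=O(ah).$$
Lemma 3.2 and (1) give the first claim. Taking $a=h=\gamma$ gives the second. ∎

*Proof of Theorem 5.2.* Consider $\varepsilon=1/\lceil\sqrt{T^*}\rceil$, which the algorithm tries because $T^*\le m$. Let $B$ be as in Lemma 5.6, with $T=2T^*$ and deletion fraction $\varepsilon^2/4$. Then $B=O(\gamma^3\sqrt{T^*}\log^{7/2}(2T^*))$.

If $B\le2T^*$, then Lemma 5.6, Lemma 3.2 and (1) give
$$\mathsf{dis}(S)\le(1+\varepsilon)\big((1+\varepsilon)T^*+B\big)\le T^*+3\sqrt{T^*}+2B.$$
Otherwise, Theorem 5.1 gives $\mathsf{dis}(S)=O(\gamma^2T^*)=O(\gamma^2B)$. ∎

### 5.4 Classes with Bounded Gap

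The Repair Lemma also gives a simple test for when our ratio is constant.

**Corollary 5.7.** *For a class $\mathcal G$ of bipartite graphs closed under induced subgraphs, the following are equivalent.*

1. *The hereditary gap is bounded on $\mathcal G$.*
2. *There are $r\ge2$ and $\delta>0$ with this property: if all elements of a graph in $\mathcal G$ have degree $r$, then some $Z\subseteq R$ with $|Z|\ge\delta|R|$ contains no entire neighborhood $N(u)$.*
3. *With high probability, Algorithm 1 returns a solution of value $O(T^*)$ on every weighted instance with graph in $\mathcal G$.*

*Proof.* Theorem 5.1 shows that 1 implies 3, and unit weights show that 3 implies 1. The thinnability established in the proof of Lemma 4.7 shows that 1 implies 2.

Assume 2. Given $Y\subseteq R$, apply the property to $Y$ and the elements with exactly $r$ neighbors in $Y$. This shows that every graph in $\mathcal G$ is $(r,r,\delta)$-thinnable. For $s=r$ and deletion fraction $1/4$, condition (2) holds for some constant $T_0>0$.

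In a unit-weight instance, split the vector $y$ of the iteration $\varepsilon=1$ into $\lceil2T^*/T_0\rceil$ equal summands. Lemma 4.3, Observation 2.3 and Lemma 3.2 give $\mathrm{OPT}=O(T^*)$. ∎

For $r=2$, the test asks for a large independent set in an ordinary graph on $R$. We give two examples from facility location, with distinct sites and agent-dependent radii.

- **Disks in the plane.** Each agent objects to the sites in a disk. The pairs of sites cut out by disks form a subgraph of a Delaunay graph, which is planar.
- **Balls in a network.** Each agent objects to the sites in a shortest-path ball of a connected network with positive edge lengths that excludes a fixed minor. Partition the network into connected Voronoi cells of the sites. Suppose a ball contains only the sites $v$ and $v'$, and its center is in the cell of $v$. Every point on a shortest path from the center to $v'$ is strictly closer to $v'$ than to any third site, so the two cells touch. The graph of pairs is thus a minor of the network, and it has bounded average degree.

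In both cases, Algorithm 1 has a constant ratio and satisfies Theorem 5.2 with $\gamma=O(1)$. Geometric packing methods such as [10] address settings of this kind directly. Algorithm 1 needs only the incidence graph.

## 6 Computational Complexity

**Theorem 6.1.** *Fix $1\le a\le h$ such that $t=\lfloor a\lfloor h\rfloor/4\rfloor\ge2$. It is NP-hard to distinguish the following unit-weight instances:*

- *the graph is $(a,h)$-roundable and $\mathrm{OPT}=1$;*
- *$\mathrm{OPT}\ge t$.*

*Consequently, unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm has ratio below $t$ on $(a,h)$-roundable graphs. For every sufficiently large constant $\gamma$, the best ratio on graphs of hereditary gap at most $\gamma$ is then $\Theta(\gamma^2)$.*

We use two results from the literature. A *4-to-1 game* is a bipartite multigraph on $P\cup V$, with a map $\pi_c:\Sigma_V\to\Sigma_P$ on each edge $c$ under which every label has at most four preimages. A labeling $\sigma$ satisfies $c=(p,v)$ if $\pi_c(\sigma(v))=\sigma(p)$.

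**Fact 6.2 ([11]; also implied by the 2-to-1 theorem of [18]).** *For every $\zeta>0$, there are fixed alphabets for which it is NP-hard to distinguish satisfiable 4-to-1 games from those in which every labeling satisfies at most a $\zeta$ fraction of the edges.*

For a function on a uniform product space, let $\mathrm{Inf}^{\le D}_\alpha$ be the sum of the squared norms of its Efron–Stein components on sets of size at most $D$ that contain $\alpha$. This quantity is convex in the function. For a $[0,1]$-valued function it is at most $1$, and its sum over $\alpha$ is at most $D$.

**Fact 6.3 (Mossel [17]).** *Let $\Omega$ be finite. Let $\mu$ be a distribution on $\Omega^t$ with uniform marginals, whose support is connected under changes of one coordinate. For each $\beta>0$, there are $\tau>0$ and $D$ such that the following holds for every finite set $\Sigma$. If $\psi:\Omega^\Sigma\to[0,1]$ has mean at least $\beta$ and $\mathrm{Inf}_\alpha^{\le D}(\psi)\le\tau$ for all $\alpha$, then*
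$$\mathbb E\prod_{i=1}^t\psi(z_i)>0,$$
*where the tuples $(z_1(\alpha),\dots,z_t(\alpha))$, $\alpha\in\Sigma$, are independent draws from $\mu$.*

This is the usual low-degree form of [17, Theorem 1.14]. Connectivity bounds all the correlations in that theorem by some $\rho<1$. One applies it to $\psi$ smoothed with a small noise rate $\xi$. Smoothing changes the expectation by at most $t\sup_j\rho^j(1-(1-\xi)^j)$, which tends to zero with $\xi$, and leaves influences at most $\tau+(1-\xi)^{2D}$.

### 6.1 The Reduction

Put $g=4t$. Given a game, write $v(c)$ for the endpoint in $V$ of an edge $c$. Let $R$ consist of all pairs $(c,f)$ with $c$ an edge and $f:\Sigma_V\to[g]$.

Two pairs $(c_1,f_1)$ and $(c_2,f_2)$ *conflict* if there are $p\in P$ and edges $c_1'=(p,v(c_1))$ and $c_2'=(p,v(c_2))$ such that
$$f_1\big(\pi_{c_1'}^{-1}(\alpha)\big)\cap f_2\big(\pi_{c_2'}^{-1}(\alpha)\big)=\emptyset\qquad\text{for all }\alpha\in\Sigma_P .$$
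Create one element for each set of $t$ pairwise conflicting members of $R$, adjacent to exactly those members. Also give each member of $R$ a private element. Set $k=|R|/g$. The instance has polynomial size.

If $\sigma$ satisfies the game, color $(c,f)$ with $f(\sigma(v(c)))$. Taking $\alpha=\sigma(p)$ shows that conflicting pairs receive different colors. In particular, a pair that conflicts with itself certifies that the game is unsatisfiable. In that case we output a fixed instance with $\mathrm{OPT}=t$. From now on, assume there are no self-conflicts.

**Lemma 6.4.** *If the game is satisfiable, then $\mathrm{OPT}=1$ and the graph is $(a,h)$-roundable.*

*Proof.* Each color class has size $k$ and meets each $N(u)$ at most once. Hence $\mathrm{OPT}=1$.

Take any subinstance, with LP solution $x$ and value $T^*$. Select the vertices with $x_v\ge1/a$, which have disagreement at most $aT^*$. Among the remaining vertices, select the $\lceil g/a\rceil$ largest color classes. These contain at least a $1/a$ fraction of the remaining vertices, so the demand is met. They add at most $\lceil g/a\rceil\le h$ to any disagreement. ∎

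**Lemma 6.5.** *There is $\zeta>0$, depending only on $t$, such that if $\mathrm{OPT}<t$, then some labeling satisfies more than a $\zeta$ fraction of the edges.*

*Proof.* Let $\Omega=[g]^4$, and define $\mu$ on $\Omega^t$ as follows. Split $[g]$ uniformly at random into $t$ ordered lists of four symbols. Independently, draw $t$ uniform words of $\Omega$. Rename the distinct symbols of the $i$-th word, in order of first appearance, by the symbols of the $i$-th list.

Each resulting word is uniform. The support consists of all tuples of words with pairwise disjoint symbol sets. It is connected: each word can be replaced by a constant word using one of its own symbols, and tuples of distinct constants are connected because $g>t$. Take $\tau$ and $D$ from Fact 6.3 with $\beta=1/(2g)$.

Let $S$ be a solution with disagreement below $t$. For $v\in V$, let $\phi_v(f)$ be the fraction of edges $c$ at $v$ with $(c,f)\in S$. For each edge $c$, fix an injection $\iota_c:\Sigma_V\to\Sigma_P\times[4]$ whose first coordinate is $\pi_c$. Viewing $z\in\Omega^{\Sigma_P}$ as a map $\Sigma_P\times[4]\to[g]$, define
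$$\psi_c(z)=\phi_{v(c)}(z\circ\iota_c),\qquad\psi_p=\text{the average of }\psi_c\text{ over the edges }c\text{ at }p .$$
For the endpoint $p$ of a uniformly random edge, the mean of $\psi_p$ averages to $|S|/|R|\ge1/g$. Call $p$ *good* if $\psi_p$ has mean at least $1/(2g)$. At least a $1/(2g)$ fraction of the edges have a good endpoint.

Suppose that $\prod_i\psi_p(z_i)>0$ for a tuple in the support of $\mu^{\Sigma_P}$. Then for each $i$ there are an edge $c_i'$ at $p$ and an edge $c_i$ at $v(c_i')$ with $(c_i,z_i\circ\iota_{c_i'})\in S$. These $t$ pairs conflict with one another, so they are distinct. They give some element disagreement $t$, a contradiction.

By Fact 6.3, each good $p$ therefore has a label $\alpha_p$ with $\mathrm{Inf}^{\le D}_{\alpha_p}(\psi_p)>\tau$. By convexity, at least a $\tau/2$ fraction of the edges $c$ at $p$ satisfy $\mathrm{Inf}^{\le D}_{\alpha_p}(\psi_c)\ge\tau/2$.

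A component of $\phi_{v(c)}$ on a set $U\subseteq\Sigma_V$ contributes to the component of $\psi_c$ on $\pi_c(U)$, and $|U|\le4|\pi_c(U)|$. Hence, for each such edge,
$$\frac\tau2\le\sum_{j\in\pi_c^{-1}(\alpha_p)}\mathrm{Inf}_j^{\le4D}(\phi_{v(c)}),$$
and one of these at most four terms is at least $\tau/8$.

Label each good $p$ by $\alpha_p$. Label each $v$ uniformly at random from those $j$ with $\mathrm{Inf}^{\le4D}_j(\phi_v)\ge\tau/8$, of which there are at most $32D/\tau$. Label all remaining vertices arbitrarily. The expected fraction of satisfied edges is at least $\tau^2/(128gD)$, so any smaller positive $\zeta$ works. ∎

### 6.2 Wrapping Up

*Proof of Theorem 6.1.* Apply the reduction to Fact 6.2, with $\zeta$ from Lemma 6.5. Lemmas 6.4 and 6.5 give the stated NP-hardness.

An algorithm with ratio below $t$ on $(a,h)$-roundable graphs would find a solution of value below $t$ in the first case. No such solution exists in the second case. Since solutions can be checked, this would give $\mathsf{NP}=\mathsf{RP}$.

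Finally, a $(\gamma/2,\gamma/2)$-roundable graph has hereditary gap at most $\gamma$. Taking $a=h=\gamma/2$ gives $t=\Omega(\gamma^2)$, which matches Theorem 5.1. ∎

## 7 Conclusion

Sampling from the LP and solving it once more approximates weighted FKSS within $O(\gamma^2)$, while retaining the best worst-case ratio in terms of $\Delta$. Unless $\mathsf{NP}=\mathsf{RP}$, the dependence on $\gamma$ is optimal up to a constant factor.

Three questions remain open. Can the algorithm be derandomized with the same ratio? What is the right dependence on $\gamma$ in the additive term of Theorem 5.2? Does a hereditary guarantee hold when the selected sets must form a base of a matroid?
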